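# A Short Proof of Asymptotic Normality for the Two-Sample Kendall's Tau under Right Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Tai, Wang and Wells (2022) estimate Kendall's tau between a group indicator and a censored failure time by inverse probability of censoring weighting. Their main result is that the estimator is asymptotically normal, with an explicit variance, under both fixed and random grouping. We give a short proof. One integration by parts writes the estimation error exactly as a martingale plus a boundary term. Two applications of dominated convergence then reduce the theorem to the ordinary central limit theorem, and the random design follows by conditioning. The argument covers the whole time axis. It uses no U-statistic theory, no expansion of the estimated censoring weights and no weak convergence of processes. We recover both of the original variance formulae, weaken the moment condition, and show that the two designs always have the same limit.

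## 1. INTRODUCTION

Two survival distributions can be compared by drawing one subject from each and asking which fails first. The difference $\tau_b$ between the probabilities of the two answers is a version of Kendall's tau, and the Wilcoxon–Mann–Whitney statistic estimates it from complete data. For censored data, Efron (1967) substituted Kaplan–Meier (KM) estimators into the Mann–Whitney functional. Tai, Wang and Wells (2022), hereafter TWW, studied an inverse-probability-of-censoring-weighting (IPCW) estimator $\hat\tau_b$ and noted its connection with Efron's statistic. Their Theorems 3 and 4 state its asymptotic normality under fixed and random grouping.

The proof in TWW splits the error into a U-statistic, a term due to estimating the censoring distributions and, under random grouping, a term due to the group sizes. Each term is approximated and each covariance is computed. The expansion of the censoring weights is applied to all pairs at once, without a separate argument for the right tail, where the weights may be unbounded.

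The tail also limits the other available approaches. Dobler and Pauly (2018) apply the functional delta method after truncating the failure times. Xu and Tan (2026) treat a related IPCW statistic without truncation, but keep the censoring survival functions bounded away from zero. The delta method can be combined with weak convergence of the KM estimator on the whole line (Gill, 1983; Ying, 1989), but this requires an integrability condition in each group that the hypotheses of TWW do not imply (Section 4). The closest arguments in method concern one sample. Akritas (2000) gave a martingale proof of the central limit theorem for KM integrals, earlier treated by Stute (1995). Fernández and Rivera (2020) handle double KM integrals by applying Akritas's theorem to a linear term and bounding a quadratic remainder.

In this article we work with the product of the two KM estimators, which leaves no quadratic remainder to bound. The ingredients are classical. The cancellation of the censoring weights is the familiar equivalence of IPCW and KM estimation (Satten and Datta, 2001). Our exact identity is an instance of the martingale representation of Aalen and Johansen (1978), also known as Duhamel's equation, with the two groups acting as competing risks. Dobler and Möllenhoff (2022) use a competing risks formulation for paired data. Bounding the ratio of an estimated to a true survival function by a maximal inequality is due to Gill (1980, 1983). Our contribution is to show that these tools, with elementary binomial bounds, prove the whole theorem, including the tail.

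Section 2 defines the estimator and Section 3 states the results for the two designs. Section 4 works out the exponential model, and Section 5 concludes. Complete proofs are in the Supporting Information below. They use no result of TWW.

## 2. KENDALL'S TAU FOR RIGHT CENSORED DATA

### 2.1 The IPCW estimator of $\tau_b$

In Group $\ell$ ($\ell=0,1$), let the failure time $T^{(\ell)}\in[0,\infty)$ have continuous survival function $S_\ell=1-F_\ell$ and cumulative hazard $\Lambda_\ell$. Let the censoring time $C^{(\ell)}\in[0,\infty]$ be independent of $T^{(\ell)}$, with $G_\ell(t)=\Pr(C^{(\ell)}>t)$ and $d\Lambda^C_\ell(t)=-dG_\ell(t)/G_\ell(t-)$. We observe $n_\ell$ independent copies of
$$Y^{(\ell)}=T^{(\ell)}\wedge C^{(\ell)},\qquad \delta^{(\ell)}=I(T^{(\ell)}\le C^{(\ell)}).$$
The groups are independent, and $n=n_0+n_1$.

For subject $i$ of Group 0 and subject $j$ of Group 1, put $\tilde Y_{ij}=Y_i^{(0)}\wedge Y_j^{(1)}$ and
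$$O_{ij}=I(Y_i^{(0)}<Y_j^{(1)},\delta_i^{(0)}=1)+I(Y_j^{(1)}<Y_i^{(0)},\delta_j^{(1)}=1).$$
The estimator of $\tau_b=E\{\operatorname{sign}(T^{(1)}-T^{(0)})\}$ is
$$\hat\tau_b=\frac1{n_0n_1}\sum_{i,j}\frac{O_{ij}\operatorname{sign}(Y_j^{(1)}-Y_i^{(0)})}{\hat G_0(\tilde Y_{ij})\hat G_1(\tilde Y_{ij})},\tag{1}$$
where $\hat G_\ell$ is the KM estimator of $G_\ell$ from Group $\ell$. We set $0/0=0$ throughout. Let $\psi_{ij}$ be the summand in (1) with $G_\ell$ in place of $\hat G_\ell$. Subscripts are dropped for a generic pair.

### 2.2 The tail condition

The earlier failure time $\tilde T=T^{(0)}\wedge T^{(1)}$ has survival function $S=S_0S_1$ and distribution function $F=1-S$, so that $dF=S(d\Lambda_0+d\Lambda_1)$. Let $\xi=\sup\{t:S(t)>0\}$. Integrals without limits are over $[0,\xi)$.

We assume throughout that $G_0(t)G_1(t)>0$ for $t<\xi$. This follows from the support condition of TWW, which requires both censoring supports to extend at least as far as both failure supports. With $\epsilon_0=1$ and $\epsilon_1=-1$, define
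$$H_\ell(t)=\Pr(Y^{(\ell)}\ge t)=S_\ell(t)G_\ell(t-),\qquad \eta(t)=\int_t^\xi S\,(d\Lambda_0-d\Lambda_1),\qquad a_\ell=\epsilon_\ell S-\eta .$$
Then $\eta(0)=\tau_b$, $|\eta|\le S$ and $|a_\ell|\le 2S$.

Given the two failure times, the event $O=1$ has probability $G_0(\tilde T)G_1(\tilde T)$ almost surely. Hence
$$E\{\psi I(\tilde Y\ge t)\}=\eta(t),\qquad E(\psi^2)=\int\frac{dF}{G_0G_1}.\tag{2}$$
TWW assume that $E(\psi^2)<\infty$. Since $S/H_\ell\le 1/(G_0G_1)$, their assumption implies the condition we use:
$$\int\frac{S}{H_\ell}\,dF<\infty\qquad(\ell=0,1).\tag{3}$$
Under (3), the quantities
$$v_\ell=\int\frac{a_\ell^2}{H_\ell}\,d\Lambda_\ell\qquad(\ell=0,1)$$
are finite, because $a_\ell^2\,d\Lambda_\ell\le 4S\,dF$.

## 3. ASYMPTOTIC PROPERTIES OF $\hat\tau_b$

### 3.1 The fixed grouping design

Let $N_\ell(t)$ count the observed failures in Group $\ell$ up to time $t$. Put $R_\ell(t)=\sum_iI(Y_i^{(\ell)}\ge t)$ and $dM_\ell=dN_\ell-R_\ell\,d\Lambda_\ell$. Theorem 1 contains Theorem 3 of TWW.

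**Theorem 1**: *Let the group sizes be fixed with $n_\ell/n\to p_\ell\in(0,1)$. Suppose that $E(\psi^2)<\infty$, or only that (3) holds. Then*
$$\hat\tau_b-\tau_b=\sum_{\ell=0}^1\frac1{n_\ell}\int\frac{a_\ell}{H_\ell}\,dM_\ell+o_P(n^{-1/2}),\tag{4}$$
*and $\sqrt n(\hat\tau_b-\tau_b)\to N(0,\sigma^2)$ in distribution, where $\sigma^2=v_0/p_0+v_1/p_1<\infty$. With $g_\ell=E(\psi\mid Y^{(\ell)},\delta^{(\ell)})$, the variance also equals*
$$\sigma^2=\sum_{\ell=0}^1\frac1{p_\ell}\left\{E(g_\ell^2)-\tau_b^2-\int\frac{\eta^2(t)}{\Pr(Y^{(\ell)}>t)}\,d\Lambda_\ell^C(t)\right\}.\tag{5}$$

Web Appendix A2 proves the limit theorem and Web Appendix B1 verifies (5).

When $E(\psi^2)<\infty$, conditional independence gives $E(g_0^2)=E(\psi_{11}\psi_{12})$ and $E(g_1^2)=E(\psi_{11}\psi_{21})$. Thus (5) is the formula in Web Appendix C1 of TWW. They write $\Pr(Y^{(\ell)}\ge t)$ in the denominator, which is the same for continuous censoring. The strict inequality makes the formula correct when censoring has atoms as well.

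### 3.2 The random grouping design

Now let $\mathbf Y_i=(X_i,Y_i,\delta_i)$, $i=1,\dots,n$, be independent and identically distributed, where $X_i$ is the group label and $p_\ell=\Pr(X=\ell)$. The estimator is (1) with the observed group sizes, and is set to zero if a group is empty. Let $\zeta(\mathbf Y_1,\mathbf Y_2)$ equal $\psi$ for a pair from different groups, and zero otherwise. Define
$$\theta_1^2=\operatorname{Var}\{E(\zeta\mid\mathbf Y_1)\},\qquad \kappa(t)=E\{\zeta I(Y_1\wedge Y_2\ge t)\}.$$
Theorem 2 contains Theorem 4 of TWW.

**Theorem 2**: *Let $0<p_1<1$. Suppose that $E(\zeta^2)<\infty$, or only that (3) holds. Then $\sqrt n(\hat\tau_b-\tau_b)\to N(0,\sigma^2)$ in distribution, with the same $\sigma^2$ as in Theorem 1. Moreover,*
$$\sigma^2=\frac{\theta_1^2}{p_0^2p_1^2}-\frac1{4p_0^2p_1^2}\sum_{\ell=0}^1\int\frac{\kappa^2(t)\,d\Lambda_\ell^C(t)}{\Pr(Y>t,X=\ell)}-\tau_b^2\frac{(p_1-p_0)^2}{p_0p_1}.\tag{6}$$

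The proof is in Web Appendices A3 and B2. Formula (6) is the one in Web Appendix C2 of TWW, with the same remark about atoms. They show that the two designs have equal limiting variances when $\tau_b=0$, and Theorem 2 removes that restriction. Taking $G_0=G_1=1$ gives their two complete-data theorems.

## 4. EXPONENTIAL EXAMPLES

Let $T^{(\ell)}$ and $C^{(\ell)}$ be exponential with hazard rates $\lambda_\ell$ and $c_\ell$. Then $\tau_b=(\lambda_0-\lambda_1)/(\lambda_0+\lambda_1)$ and $\eta=\tau_bS$, which gives
$$v_0=\frac{(1-\tau_b)^2\lambda_0}{\lambda_0+2\lambda_1-c_0},\qquad v_1=\frac{(1+\tau_b)^2\lambda_1}{2\lambda_0+\lambda_1-c_1}$$
when the denominators are positive. Condition (3) holds exactly when both are positive, so in this model it is equivalent to $\sigma^2<\infty$. The condition $E(\psi^2)<\infty$ is the stronger inequality $c_0+c_1<\lambda_0+\lambda_1$.

Table 1 applies these formulae to the four settings in Table 1 of TWW. Two of the settings fall outside their moment condition, and all four satisfy (3). In all four, $\int dF_0/G_0=\infty$, so the usual condition for weak convergence of the Group 0 KM process on the whole line fails.

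Table 1: Settings with $\lambda_0=c_0=c_1=1$, $p_1=0.5$ and $n=400$. The last column is the simulated standard deviation of $\hat\tau_b$ reported by TWW.

| Setting | $\lambda_1$ | $E(\psi^2)<\infty$ | $\sigma/\sqrt n$ | Reported SD |
|---|---|---|---|---|
| (a) | 10 | yes | 0.031 | 0.031 |
| (b) | 2 | yes | 0.061 | 0.062 |
| (c) | 1 | no | 0.071 | 0.073 |
| (d) | 0.5 | no | 0.072 | 0.074 |

After their Theorem 3, TWW remark that the support condition makes $\psi$ bounded, so that the moment hypothesis would be automatic. Settings (c) and (d) show otherwise. Some tail condition is in fact needed. For $\lambda_0=\lambda_1=1$ and $c_0=c_1=15$ the support condition holds, but $\sqrt n(\hat\tau_b-\tau_b)$ is not even tight (Web Appendix C).

## 5. CONCLUDING REMARKS

The proof is short for three reasons. The estimated censoring weights cancel exactly, so they never have to be expanded. The leading term consists of two independent sums, so there are no covariances to compute. Both error terms are controlled by integrals against the finite measures in (3), so the tail needs no separate treatment. The calculations in Web Appendix B serve only to express $\sigma^2$ in the notation of TWW.

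---

## Supporting Information

### Web Appendix A: The Limiting Distribution of $\hat\tau_b$

#### *Web Appendix A1: Standard facts*

We use two textbook facts about martingales. The first is the isometry for counting processes (Fleming and Harrington, 1991, Chapters 1–2). In the filtration generated by the observed histories of both samples, let $f$ be predictable with $\int E(f^2R_\ell)\,d\Lambda_\ell<\infty$. Then $\int_0^t f\,dM_\ell$ is a mean-zero square-integrable martingale, and
$$E\left(\int f\,dM_\ell\right)^2=\int E(f^2R_\ell)\,d\Lambda_\ell.\tag{S1}$$
The second is Doob's inequality: a nonnegative right-continuous martingale $Z$ with $Z(0)=1$ satisfies $\Pr(\sup Z>K)\le1/K$.

We also need a binomial bound. For $t<\xi$, the variable $R_\ell(t)$ is Binomial$(n_\ell,H_\ell(t))$ with $H_\ell(t)>0$. Put $Q_\ell=n_\ell H_\ell I(R_\ell>0)/R_\ell$. Then
$$Q_\ell(t)\to1\text{ in probability},\qquad E\{Q_\ell^2(t)\}\le6.\tag{S2}$$
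The first claim is the law of large numbers. The second holds because, for $R\sim\text{Binomial}(m,h)$,
$$E\frac{I(R>0)}{R^2}\le E\frac{6}{(R+1)(R+2)}=\frac{6\sum_{k=0}^m\binom{m+2}{k+2}h^{k+2}(1-h)^{m-k}}{(m+1)(m+2)h^2}\le\frac6{m^2h^2}.$$

#### *Web Appendix A2: Proof of the limit in Theorem 1*

Let $\rho=\min_\ell\max_iY_i^{(\ell)}$ be the last time at which both groups are at risk, and put $J(t)=I(t\le\rho)$. Almost surely $\rho<\xi$, because in at least one group all failure times are below $\xi$. Let $\hat S_\ell$ be the KM estimator of $S_\ell$, and set
$$\hat S=\hat S_0\hat S_1,\qquad Z(t)=\frac{\hat S(t\wedge\rho)}{S(t\wedge\rho)}.$$
A subscript minus denotes a left limit.

**Step 1: an exact identity.** Almost surely no observed failure is tied with another observation. The KM products therefore telescope to $R_\ell=n_\ell\hat S_{\ell-}\hat G_{\ell-}$, and neither $\hat G_0$ nor $\hat G_1$ jumps at an observed failure. An observed failure at $t$ in Group $\ell$ is the earlier member of $R_{1-\ell}(t)$ pairs in (1), each with sign $\epsilon_\ell$. Hence
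$$\hat\tau_b=\sum_\ell\epsilon_\ell\int\frac{JR_{1-\ell}}{n_0n_1\hat G_0\hat G_1}\,dN_\ell=\sum_\ell\epsilon_\ell\int JZ_-S\,\frac{dN_\ell}{R_\ell}.\tag{S3}$$

On $[0,\rho]$ we have $d\hat S=-\hat S_-\sum_\ell dN_\ell/R_\ell$ and $d(1/S)=S^{-1}\sum_\ell d\Lambda_\ell$. Therefore
$$Z(t)=1-\sum_\ell\int_0^tJZ_-\frac{dM_\ell}{R_\ell}.\tag{S4}$$
Since $\eta$ is continuous, $\eta(0)=\tau_b$ and $d\eta=-S\sum_\ell\epsilon_\ell\,d\Lambda_\ell$, integration by parts gives
$$Z(\rho)\eta(\rho)-\tau_b=-\sum_\ell\int JZ_-\left(\eta\,\frac{dM_\ell}{R_\ell}+\epsilon_\ell S\,d\Lambda_\ell\right).$$
Adding (S3) yields
$$\hat\tau_b-\tau_b=\sum_\ell\int JZ_-\frac{a_\ell}{R_\ell}\,dM_\ell-Z(\rho)\eta(\rho).\tag{S5}$$

For fixed $t<\xi$ we have $0\le Z\le1/S(t)$ on $[0,t]$. By (S1) and (S2), each integral in (S4) is then a martingale with second moment at most $\sqrt6\,\Lambda_\ell(t)/\{n_\ell H_\ell(t)S^2(t)\}$. Also $Z(t-)=Z(t)$ almost surely. This bound and Doob's inequality give
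$$Z(t-)\to1\text{ in probability},\qquad \Pr(\sup Z>K)\le1/K.\tag{S6}$$

**Step 2: the boundary term.** We have $S^2(\rho)=2\int I(\rho<t)S(t)\,dF(t)$ and
$$\Pr(\rho<t)\le\sum_\ell\Pr\{R_\ell(t)=0\}\le\sum_\ell e^{-n_\ell H_\ell(t)}.$$
Consequently
$$E\{nS^2(\rho)\}\le2\sum_\ell\frac n{n_\ell}\int n_\ell H_\ell\,e^{-n_\ell H_\ell}\,\frac S{H_\ell}\,dF .$$
The function $xe^{-x}$ is bounded on $[0,\infty)$ and vanishes at infinity, so the right side tends to zero by (3) and dominated convergence. Since $|\eta|\le S$ and $Z(\rho)=O_P(1)$, it follows that $Z(\rho)\eta(\rho)=o_P(n^{-1/2})$.

**Step 3: the martingale term.** Fix $K>1$ and define the predictable process $W=J\,(Z_-\wedge K)$. On the event $\{\sup Z\le K\}$, the $\ell$th integral in (S5) differs from the $\ell$th term in (4) by
$$D_\ell=\frac1{n_\ell}\int(WQ_\ell-1)\frac{a_\ell}{H_\ell}\,dM_\ell .$$
Apply (S1) and expand the square. Since $E(R_\ell)=n_\ell H_\ell$, and $W=0$ whenever $R_\ell=0$,
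$$n_\ell E(D_\ell^2)=\int E(W^2Q_\ell-2W+1)\,\frac{a_\ell^2}{H_\ell}\,d\Lambda_\ell.\tag{S7}$$

At each $t<\xi$, both $W$ and $Q_\ell$ tend to 1 in probability, by (S2), (S6) and $\Pr(\rho<t)\to0$. So $W^2Q_\ell-2W+1$ tends to zero in probability. Its $L^2$ norm is at most $\sqrt6K^2+2K+1$ for all $n$ and $t$. Its expectation is therefore uniformly bounded, and tends to zero by uniform integrability. Because $v_\ell<\infty$, dominated convergence shows that (S7) tends to zero.

Let $r_n$ be the remainder in (4). By (S5), (S6) and Steps 2 and 3, we have $\limsup_n\Pr(\sqrt n|r_n|>x)\le1/K$ for every $x>0$. Letting $K\to\infty$ proves (4).

Finally, $\int(a_\ell/H_\ell)\,dM_\ell$ is a sum of $n_\ell$ independent and identically distributed terms, one for each subject. By (S1) for a single subject, these have mean zero and variance $v_\ell$. The two groups are independent, so the ordinary central limit theorem gives the limit $N(0,v_0/p_0+v_1/p_1)$. ∎

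#### *Web Appendix A3: Proof of the limit in Theorem 2*

Since $E(\zeta^2)=2p_0p_1E(\psi^2)$, condition (3) holds under either hypothesis. Condition on the whole sequence $X_1,X_2,\dots$. The data then follow a fixed design, and $n_\ell/n\to p_\ell$ for almost every such sequence. By Theorem 1,
$$E\left[\exp\{iu\sqrt n(\hat\tau_b-\tau_b)\}\mid X_1,X_2,\dots\right]\to e^{-u^2\sigma^2/2}\quad\text{almost surely}$$
for each real $u$. Taking expectations and using bounded convergence completes the proof. ∎

### Web Appendix B: The Variance Formulae

#### *Web Appendix B1: Proof of (5)*

We show that the expression in braces in (5) equals $v_\ell$. Exchanging the groups reverses the signs of $\psi$ and $\eta$, so it suffices to take $\ell=0$. Write $(Y,\delta)=(Y^{(0)},\delta^{(0)})$. Averaging $\psi$ over the Group 1 subject gives, almost surely,
$$g_0=\delta I(Y<\xi)\frac{S(Y)}{H_0(Y)}-B(Y),\qquad B(y)=\int_0^{y\wedge\xi}\frac S{H_0}\,d\Lambda_1 .$$
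Now $\Pr(Y\in dt,\delta=1)=H_0\,d\Lambda_0$ and $E\{B^2(Y)\}=2\int H_0B\,dB=2\int BS\,d\Lambda_1$. Hence
$$E(g_0^2)=\int\frac{S^2}{H_0}\,d\Lambda_0-2\int BS\,(d\Lambda_0-d\Lambda_1)=\int\frac{S^2}{H_0}\,d\Lambda_0-2\int\frac{\eta S}{H_0}\,d\Lambda_1 .$$
The last step is Fubini's theorem, which applies because $\int B\,dF=\int(S^2/H_0)\,d\Lambda_1<\infty$ by (3). Subtracting $v_0=\int\{(S-\eta)^2/H_0\}\,d\Lambda_0$ leaves
$$E(g_0^2)-v_0=-\int\frac{d(\eta^2)}{H_0}-\int\frac{\eta^2}{H_0}\,d\Lambda_0 .$$

The first integral converges absolutely by (3), since $|d(\eta^2)|\le2S\,dF$. Substitute in it
$$\frac1{H_0(t)}=1+\int_{[0,t)}\frac{d\Lambda_0(u)+d\Lambda_0^C(u)}{\Pr(Y>u)}$$
and apply Fubini's theorem again, using $\eta(0)=\tau_b$ and $\eta(\xi-)=0$. The terms in $d\Lambda_0$ cancel because $\Lambda_0$ is continuous, and we obtain
$$E(g_0^2)-v_0=\tau_b^2+\int\frac{\eta^2(u)}{\Pr(Y>u)}\,d\Lambda_0^C(u).\qquad∎$$

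#### *Web Appendix B2: Proof of (6)*

On $\{X_1=\ell\}$ we have $E(\zeta\mid\mathbf Y_1)=p_{1-\ell}\,g_\ell$, and $E(g_\ell)=\tau_b$ by (2). Decomposing the variance according to $X_1$ gives
$$\frac{\theta_1^2}{p_0^2p_1^2}=\sum_\ell\frac{E(g_\ell^2)-\tau_b^2}{p_\ell}+\tau_b^2\frac{(p_1-p_0)^2}{p_0p_1}.$$
Also $\kappa=2p_0p_1\eta$ by (2), and $\Pr(Y>t,X=\ell)=p_\ell\Pr(Y^{(\ell)}>t)$. These substitutions turn the right side of (6) into that of (5). ∎

### Web Appendix C: The Support Condition Alone Is Not Sufficient

Take $\lambda_0=\lambda_1=1$ and $c_0=c_1=15$ under the fixed design, so that $\tau_b=0$. The failure indicators are independent Bernoulli$(1/16)$ variables, independent of the observed times.

Every observation before $\rho$ has at least two subjects at risk in its group. Therefore
$$E\{-\log\hat S(\rho-)\}\le\frac1{16}\sum_\ell\sum_{k=2}^{n_\ell}\log\frac k{k-1}\le\frac{\log n}8 .$$
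By Markov's inequality, $\hat S(\rho-)\ge n^{-1/4}$ with probability at least $1/2$.

Let $\delta^*$ be the failure indicator of the observation at $\rho$, which is alone at risk in its group. Identity (S3) does not use (3), and it gives $\hat\tau_b=A+\delta^*A'$, where $|A'|=\hat S(\rho-)$ and $(A,A')$ is independent of $\delta^*$. At least one of $|A|$ and $|A+A'|$ is at least $|A'|/2$, and each value of $\delta^*$ has probability at least $1/16$. Hence $\Pr(|\hat\tau_b|\ge n^{-1/4}/2)\ge1/32$ for every $n$, and $\sqrt n(\hat\tau_b-\tau_b)$ is not tight. ∎
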